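\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep,leftmargin=2em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\RR}{\mathcal R}
\newcommand{\D}{\mathsf D}
\newcommand{\ii}{\mathrm i}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Regularity Determines the Regret of\\ Alternating Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

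\begin{document}
\maketitle

\begin{abstract}
The known regret bounds for alternating online mirror descent (AltOMD) in zero-sum games improve from $O(T^{1/3})$ to $O(T^{1/5})$ to $O(\log T)$ as the conjugate regularizers are assumed to be smoother. We show that the algorithm itself needs this smoothness. For arbitrary bounded, strongly convex regularizers on polytopes, AltOMD has an $O(\log T)$ regret guarantee over all games and initial points \emph{if and only if} the conjugates are uniformly analytic. This is a converse to the recent theorem of Nan and Kroer. More generally, the guarantee is $O(\log^\gamma T)$ exactly for the Gevrey class of order $\gamma\ge1$, and it is $T^{o(1)}$ exactly when all derivatives are bounded. With $p\ge3$ bounded derivatives the worst-case regret is $\Theta(T^{1/p})$, so the exponents $1/3$ and $1/5$ are optimal for three and five derivatives. Under strong convexity alone, alternation does not improve the exponent $1/2$ of simultaneous play.
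\end{abstract}

\section{Introduction}
When two players repeat a zero-sum game for $T$ rounds, their total regret is $T$ times the duality gap of their average strategies. A learning rule with small regret in self-play is thus also a fast equilibrium solver. Simultaneous mirror descent guarantees regret $O(\sqrt T)$, and two simple devices are known to do better. The first is optimism, which adds a prediction of the next loss. It gives bounded total regret for every bounded, strongly convex regularizer \citep{rakhlin,syrgkanis}. The second is alternation, in which the players merely take turns. The resulting algorithm is \emph{alternating online mirror descent} (AltOMD).

The guarantees for alternation depend on the convex conjugates of the regularizers. \citet*{wibisono} proved $O(T^{1/3})$ regret when the conjugates have bounded third derivatives. \citet*{katona} reached $O(T^{1/5})$ by using higher derivatives. \citet{nan} proved $O(\log T)$ when the $s$-th derivatives are at most $K^ss!$ for all $s$, that is, when the conjugates are uniformly analytic. None of these papers gives a matching lower bound.

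This leaves a basic question: \emph{which regularizers does alternation accelerate, and by how much?} There is reason to suspect that the smoothness assumptions come from the method of proof. Optimism does not need them. Projected alternating gradient descent-ascent has bounded regret in matrix games, although its update is not even differentiable \citep{altgda}.

The obstacle to a converse is that discretization errors tend to cancel. Regret grows only if a certain energy grows. A rough regularizer changes this energy a little in each cycle of play, but the change has mean zero as a function of the timing of the cycle. A lower bound has to align the timing of a huge number of cycles, and a characterization has to do so for a regularizer about which almost nothing is known.

\paragraph{Our result.}
We measure AltOMD by its worst-case regret per unit of initial Bregman divergence, with the best stepsize $\eta\le1$ for the horizon. For every pair of bounded, strongly convex regularizers on polytopes, such as simplices or sequence-form strategy sets, this quantity is
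\begin{itemize}
\item $O(\log T)$ if and only if the conjugates satisfy the condition of Nan and Kroer;
\item $O(\log^\gamma T)$, for $\gamma\geq1$, if and only if their $s$-th derivatives are at most $K^s(s!)^\gamma$;
\item $T^{o(1)}$ if and only if their derivatives of every order are bounded
\end{itemize}
(Theorem~\ref{thm:main}). The regularizers need not be separable or symmetric, and the hard games have rank one.

We also determine the polynomial rates (Theorem~\ref{thm:finite}). Bounded derivatives up to order $p$ give regret $O(T^{1/p})$. For each $p\ge3$, one fixed pair of Legendre regularizers of this smoothness has worst-case regret $\Omega(T^{1/p})$ for every horizon and every $\eta\le1$, even from the standard initial point. For $p=2$ the lower bound is $\Omega(T^{1/2-\varepsilon})$. Alternation is therefore not a general substitute for optimism.

\subsection{Related work}
\paragraph{Alternation in game dynamics.}
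\citet{bailey} found an exactly conserved energy for unconstrained alternating gradient descent. The three bounds above rest on approximately conserved energies. We use the one-step energy identity of \citet{wibisono} and the regret decomposition of \citet{nan}. Alternating regret against an adversary is studied by \citet{hait}, \citet{tao} and \citet{zhang}. Lower bounds in that model choose the losses freely, whereas ours must generate them by self-play in a fixed game.

\paragraph{Stability of Hamiltonian systems.}
The link between regularity and stability time is classical for symplectic integrators \citep{hairer} and for near-integrable systems. See \citet{marco} for Gevrey classes and \citet{bounemoura} for finite smoothness. Instability results of that kind construct particular unstable Hamiltonians in a class. Our characterization has to treat every regularizer outside the class, and only the payoff matrix and the initial point are at our disposal.

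Several of our tools have earlier sources. Gaining energy from well-timed kicks is the mechanism behind acceleration in the standard map \citep{chirikov} and in switching systems \citep{arnold}. Our use of a very large twist is in the spirit of the anti-integrable limit \citep{aubry}. The kicks are errors of the trapezoidal rule, whose relation to analyticity is surveyed by \citet{trefethen}. Our upper bound uses interpolation and a complex stepsize, as do \citet{gelfreich} and, for Optimistic Hedge, \citet{dagan}. The construction for finite smoothness is a resisting oracle in the sense of \citet{nemirovski}.

\section{Preliminaries}
Let $\X\subset\R^n$ and $\Y\subset\R^m$ be compact convex sets and let $A\in\R^{m\times n}$. The game is $\min_{x\in\X}\max_{y\in\Y}y^\top Ax$. Vectors carry the Euclidean norm, and matrices and tensors carry the induced operator norms.

\paragraph{Regularizers and dual space.}
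The regularizers $\psi_\X,\psi_\Y$ are closed convex functions with domains $\X,\Y$. Their conjugates are $F=\psi_\X^*$ and $G=\psi_\Y^*$. The \emph{energy} of a dual point $z=(u,w)$ is $H(z)=F(u)+G(w)$. We write $D_H(z',z)=H(z')-H(z)-\ip{\nabla H(z)}{z'-z}$, and $S_\X(u)=\max_{x\in\X}\ip ux$ for the support function.

\paragraph{Alternating mirror descent.}
Given $z_0$ and a stepsize $\eta>0$, the players use $x_k=\nabla F(u_k)$ and $y_k=\nabla G(w_k)$, where
\begin{equation}\label{eq:alt}
u_{k+1}=u_k-\eta A^\top y_k,\qquad w_{k+1}=w_k+\eta Ax_{k+1}.
\end{equation}
For Legendre regularizers these are the usual Bregman proximal steps. For other regularizers they are the lazy (dual averaging) steps, and our results cover both cases. The \emph{standard initial point} $z_0=0$ starts each player at the minimizer of its regularizer.

\paragraph{Regret and duality gap.}
The total regret against a comparator $(\tilde x,\tilde y)\in\X\times\Y$ is
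\[
\Reg_T(\tilde x,\tilde y)=\sum\nolimits_{k=0}^{T-1}\bigl(\tilde y^\top Ax_{k+1}-y_k^\top A\tilde x\bigr).
\]
Its maximum over comparators, $\Reg_T$, is $T$ times the duality gap of the average strategies. Mirror descent bounds scale with the Fenchel coupling
\[
\Gamma_{\tilde x,\tilde y}(z)=H(z)-\ip u{\tilde x}-\ip w{\tilde y}+\psi_\X(\tilde x)+\psi_\Y(\tilde y)\ge0,
\]
which is the sum of the two Bregman divergences in the Legendre case. The best guarantee that a pair of regularizers admits is therefore
\begin{equation}\label{eq:R}
\RR(T)=\inf_{0<\eta\le1}\ \sup_{\norm A\le1}\ \sup_{z_0}\ \sup_{\tilde x,\tilde y}\ \frac{\Reg_T(\tilde x,\tilde y)}{1+\Gamma_{\tilde x,\tilde y}(z_0)}.
\end{equation}
The stepsize may depend on the horizon and on the regularizers. The argument of \citet{nan} gives $\RR(T)=O(\log T)$ for uniformly analytic conjugates.

\section{Regularity and Regret}
\subsection{Notation and Assumptions}
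For $s\ge1$, let $\D_s=\sup_u\norm{D^sF(u)}+\sup_w\norm{D^sG(w)}$, with $\D_s=\infty$ if either derivative fails to exist somewhere. Positive constants $c,C$ and $O(\cdot)$ terms may depend on the regularizers unless we call them absolute.

\begin{assumption}[Regularizers]\label{as:reg}
Each regularizer is bounded and strongly convex on its strategy set. Equivalently, $\nabla F$ and $\nabla G$ are Lipschitz, and $|F-S_\X|,|G-S_\Y|\le\Lambda$ for some $\Lambda<\infty$.
\end{assumption}

\begin{assumption}[Strategy sets]\label{as:sets}
The sets $\X,\Y$ are polytopes with more than one point. There are vectors $e_\X,e_\Y$ with $\ip{e_\X}x=1$ on $\X$ and $\ip{e_\Y}y=1$ on $\Y$.
\end{assumption}

Simplices and sequence-form polytopes satisfy Assumption~\ref{as:sets}. Any other nontrivial polytope does so after a constant coordinate is appended, which amounts to allowing linear terms in the payoff.

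\subsection{Analysis}
Both assumptions are in force in this subsection, and the proofs are in Appendix~\ref{app:main}. Summing the updates~\eqref{eq:alt} gives the decomposition of \citet{nan}:
\begin{equation}\label{eq:decomp}
\eta\Reg_T(\tilde x,\tilde y)=H(z_T)-H(z_0)+\Gamma_{\tilde x,\tilde y}(z_0)-\Gamma_{\tilde x,\tilde y}(z_T).
\end{equation}
The first lemma records the unavoidable cost of a small stepsize. The second bounds the change in energy using only finitely many derivatives. A bound of this type can also be extracted from the Baker--Campbell--Hausdorff estimates of Nan and Kroer; we give a short direct proof.

\begin{lemma}[Small stepsizes]\label{lem:small}
For all $T\ge1$ and $\eta\le1$, some game with $\norm A\le1$ has $\Reg_T\ge c\min\{T,1/\eta\}$ from $z_0=0$.
\end{lemma}

\begin{lemma}[Energy drift]\label{lem:drift}
Let $p\ge2$, and suppose that $\D_s\le BK^{s-1}(s-1)!$ for $1\le s\le p$. If $\norm A\le1$ and $\theta:=6pBK\eta\le1$, then
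$|H(z_T)-H(z_0)|\le CpB^2\eta\,(1+T\theta^{p-1})$
for every $z_0$, with an absolute constant $C$.
\end{lemma}

For the converse we use games of rank one. The dual variable $u$ then moves along a line, and after rescaling the dynamics become
\begin{equation}\label{eq:planar}
a_{k+1}=a_k-\bigl(g(b_k)-\delta\bigr),\qquad b_{k+1}=b_k+\bigl(f(a_{k+1})-\tfrac12\bigr).
\end{equation}
Here $f$ and $g$ are distribution functions determined by the regularizers, and $\delta$ is a parameter of the game. The energy of this system is
\[
V(a,b)=U(a)+W(b)-\delta b,\qquad U(a)=\frac12\int|a-t|f'(t)\,dt,\qquad W(b)=\int_{-\infty}^bg .
\]
At high energy, each variable passes through the region near zero at almost constant speed. The passage changes the energy by the error of the trapezoidal rule on the lattice of points visited. To measure this error, let $\mu\ge0$ be integrable with mass $|\mu|>0$, let $\ell>0$, and put
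\[
\kappa_\mu(\ell,\theta)=\frac1{|\mu|}\int\Bigl(\frac12-\operatorname{frac}\frac{t-\theta}\ell\Bigr)\mu(t)\,dt,\qquad
\disc(\mu,\ell)=\max_\theta\kappa_\mu(\ell,\theta)-\min_\theta\kappa_\mu(\ell,\theta),
\]
where $\operatorname{frac}$ is the fractional part. The function $\kappa_\mu(\ell,\cdot)$ is continuous and $\ell$-periodic with mean zero. Its first Fourier coefficient has modulus $|\hat\mu(2\pi/\ell)|/(2\pi|\mu|)$, where $\hat\mu(\xi)=\int e^{-\ii\xi t}\mu(t)\,dt$. Hence
\begin{equation}\label{eq:disc}
|\hat\mu(2\pi/\ell)|\le2\pi|\mu|\disc(\mu,\ell).
\end{equation}
Approximating $\mu$ in $L^1$ by step functions shows that $\disc(\mu,\ell)\to0$ as $\ell\to0$. Translating or reflecting $\mu$ preserves $\disc(\mu,\ell)$, and reflecting negates the range of $\kappa_\mu(\ell,\cdot)$.

The next lemma is the main step. When $\delta$ is tiny, one part of each cycle is extremely slow. A small change in energy then shifts the next passage by many rounds. This lets a single initial point select a favorable lattice in every cycle.

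\begin{lemma}[Energy growth]\label{lem:growth}
Let $T$ exceed an absolute constant, and set $M=T^{1/100}$ and $\delta=M^{-50}$. Let $f,g$ be $M$-Lipschitz distribution functions with first absolute moments at most $M$, and let $f(0)=\frac12$. Suppose that
\[
\disc(f',1)\ge\disc(g',\tfrac12)+1/M\qquad\text{and}\qquad-\min_\theta\kappa_{f'}(1,\theta)\ge\tfrac12\disc(f',1).
\]
Then some trajectory of~\eqref{eq:planar} has $|a_0|+|b_0|\le2M^{10}$ and $V(a_T,b_T)-V(a_0,b_0)\ge M^{24}$.
\end{lemma}

The second hypothesis can always be arranged by a reflection. So if regret is small, the error of one player at a given spacing barely exceeds the error of the opponent at half that spacing. We exchange the roles repeatedly and let the spacing tend to zero. This shows that both errors are tiny, and~\eqref{eq:disc} turns that into Fourier decay along every line of the dual space. The outcome is our main theorem.

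\begin{theorem}[Characterization of the regret of AltOMD]\label{thm:main}
Under Assumptions~\ref{as:reg}--\ref{as:sets}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Let $\gamma\ge1$. Then $\RR(T)=O(\log^\gamma T)$ if and only if there is $K$ such that $\D_s\le K^s(s!)^\gamma$ for all $s\ge1$.
\item $\RR(T)=T^{o(1)}$ if and only if $\D_s<\infty$ for all $s\ge1$.
\item If $\RR(T)=o(\log T)$, then $F$ and $G$ extend to entire functions.
\end{enumerate}
\end{theorem}

For $\gamma=1$, the condition in (a) is exactly Assumption~3.1 of \citet{nan}. We do not know whether some entire conjugate achieves $o(\log T)$.

Polytopes and comparator-dependent bounds are needed only to make the derivative bounds uniform at infinity. The next statement shows that the conclusion of Nan and Kroer, in the form in which they state it, forces analyticity on general convex sets as well.

\begin{proposition}\label{prop:local}
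Allow arbitrary compact convex sets in place of polytopes in Assumption~\ref{as:sets}, and replace $\Gamma_{\tilde x,\tilde y}(z_0)$ in~\eqref{eq:R} by its supremum $\Lambda_0$ over comparators. Then the ``only if'' parts of Theorem~\ref{thm:main}(a) and (b) hold with the suprema in $\D_s$ restricted to any given bounded sets.
\end{proposition}

\subsection{Finite Smoothness}
The trajectories behind Theorem~\ref{thm:main} start far from the origin, and the exponents in Lemma~\ref{lem:growth} are wasteful. For suitably designed regularizers we obtain sharp exponents from the standard initial point. Some coordinates of the game serve as a clock. Small bumps in $F$ and $G$, placed along the path of the clock, then act as a time-dependent control on the planar system. Area preservation shows that such a control can always raise the energy. The proofs are in Appendix~\ref{app:finite}.

\begin{lemma}[Controlled growth]\label{lem:control}
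Let $\phi:\R\to\R$ be continuous with $\phi(0)=0$, and let $h,\rho\in(0,1]$. Starting from $a_0=b_0=0$, consider
\[
a_{k+1}=a_k-h\bigl(\phi(b_k)+\xi_k'\bigr),\qquad b_{k+1}=b_k+h\bigl(\phi(a_{k+1})+\xi_{k+1}\bigr),
\]
with controls $|\xi_k|\le\rho\mathbf 1\{|a_k|\le1\}$ and $|\xi'_k|\le\rho\mathbf 1\{|b_k|\le1\}$. For every $N\ge1$, some choice of controls gives $(|a_N|+|b_N|)^2\ge\frac12\min\{v,v^2\}$, where $v=Nh\rho/2$.
\end{lemma}

\begin{theorem}[Sharp polynomial rates]\label{thm:finite}
Let $p\ge2$ be an integer.
\begin{enumerate}[label=(\alph*)]
\item If $\D_1,\dots,\D_p$ are finite, then $\RR(T)=O(T^{1/p})$.
\item For every $\varepsilon>0$, there are strategy sets and Legendre regularizers satisfying Assumptions~\ref{as:reg}--\ref{as:sets}, with $\D_1,\dots,\D_p$ finite, that have the following property. For every $T\ge1$ and $\eta\le1$, some game with $\norm A\le1$ has
\[
\Reg_T\ge c\,T^{\min\{1/p,\;1/2-\varepsilon\}}\qquad\text{from }z_0=0 .
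\]
\end{enumerate}
\end{theorem}

For $p\ge3$, the choice $\varepsilon=1/6$ makes the two bounds match up to a constant factor.

\section{AltOMD with Standard Regularizers}
Let both strategy sets be simplices with at least two actions. Following the perturbed leader, in expectation, is the instance $F(u)=\mathbb E\max_i(u_i+Z_i)$ of~\eqref{eq:alt}, where the $Z_i$ are independent noise variables \citep{abernethy}. Gumbel noise gives multiplicative weights, and exponential noise gives the rule of \citet{kalai}. The regularizer $\frac12\norm x^2$ gives lazy gradient descent. All of these have $O(\sqrt T)$ regret against an adversary, but alternation separates them.

\begin{corollary}\label{cor:examples}
If both players use standard Gaussian noise, then $\RR(T)=O(\log T)$. If one player uses standard exponential noise or lazy gradient descent, then, for any regularizer of the opponent satisfying Assumption~\ref{as:reg}, there is $c>0$ such that $\RR(T)\ge T^c$ for infinitely many $T$.
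\end{corollary}

The proof is in Appendix~\ref{app:examples}. In particular, the bounded regret of projected alternating gradient descent \citep{altgda} has no counterpart of the form~\eqref{eq:R} for the lazy version.

\appendix
\section{Full proof of the main theorem}\label{app:main}

\subsection{Stepsize and drift bounds}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Choose a unit vector $\alpha$ such that $x_0=\nabla F(0)$ does not minimize $\ip\alpha\cdot$ on $\X$, and let $\tilde x$ be a minimizer. By continuity, there are $\lambda\in(0,1/\norm{e_\Y}]$ and $c>0$ with $\ip\alpha{\nabla F(-t\alpha)-\tilde x}\ge c$ for $0\le t\le\lambda$. For $A=\lambda e_\Y\alpha^\top$ we have $u_k=-k\eta\lambda\alpha$ and $\Reg_T=\lambda\sum_{k=1}^T\ip\alpha{x_k-\tilde x}$. All terms are nonnegative, and those with $k\le1/\eta$ are at least $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
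All implied constants in this proof are absolute. The update~\eqref{eq:alt} is invertible, so we extend the trajectory to all $k\in\mathbb Z$. Each of $u$ and $w$ moves by at most $B\eta$ per step. Put
\[
c_0=0,\qquad c_j=-c_{-j}=\frac{(-1)^{j-1}}j\binom{2p}{p+j}\Big/\binom{2p}p\qquad(1\le j\le p).
\]
These are the derivatives at zero of the Lagrange basis polynomials for the nodes $-p,\dots,p$. Thus $\sum_jc_jq(j)=q'(0)$ for every polynomial $q$ of degree at most $2p$, and in particular $\sum_{j\ge1}2jc_j=1$. We also have $|jc_j|\le1$ and $\sum_{j\ge1}j^2|c_j|=p/2$. The last identity follows by summing
$2j\binom{2p}{p+j}=(p+j)\binom{2p}{p+j}-(p+j+1)\binom{2p}{p+j+1}$.
Define $\Delta_k=\sum_{|j|\le p}c_jD_H(z_{k+j},z_k)$.

\emph{Telescoping.} Write $\pi_i(k)=y_{k+i}^\top Ax_k$. By~\eqref{eq:alt},
\[
D_H(z_{k+j},z_k)-D_H(z_{k-j},z_k)=H(z_{k+j})-H(z_{k-j})+\eta\sum_{i=-j}^{j-1}\bigl(\pi_i(k)-\pi_i(k-i)\bigr).
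\]
Summed over $0\le k<T$, the right side telescopes to $2j(H(z_T)-H(z_0))+O(j^2B^2\eta)$. Therefore $H(z_T)-H(z_0)=\sum_{k=0}^{T-1}\Delta_k+O(pB^2\eta)$. It remains to prove $\Delta_k=O(pB^2\eta\theta^{p-1})$, and we may take $k=0$.

\emph{A polynomial model.} Let $P$ be the Taylor polynomial of $H$ at $z_0$ of degree $p-1$. Let $z_j'(h)$, $j\in\mathbb Z$, be the trajectory through $z_0$ for the energy $P$ and a complex stepsize $h$. Each $z_j'(h)$ is a polynomial in $h$. Put $\Delta'(h)=\sum_jc_jD_P(z_j'(h),z_0)$.

The recursion has the form $z_{j+1}'-z_j'=hX(h,z_j')$ with $X$ polynomial. By induction on $l$, the coefficient of $h^l$ in $z_j'(h)-z_0$ is a polynomial in $j$ of degree at most $l$ that vanishes at $j=0$. Since $D_P(\cdot,z_0)$ has no constant or linear term at $z_0$, the coefficient of $h^l$ in $D_P(z_j'(h),z_0)$ has degree at most $l$ in $j$ and is divisible by $j^2$. Hence $\Delta'(h)$ is divisible by $h^{2p+1}$.

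Suppose both blocks of a complex point are within $1/(3K)$ of those of $z_0$. Splitting the displacement into real and imaginary parts shows that each block of $\nabla P$ has norm at most $B\sum_{s\ge0}(\sqrt2/3)^s\le2B$ there. So for $|h|\le1/(6pBK)$ and $|j|\le p$, each block of $z_j'(h)-z_0$ has norm at most $2B|jh|\le1/(3K)$. This gives $\Delta'(h)=O(pB^2|h|)$ on that disk. The maximum principle applied to $\Delta'(h)/h^{2p+1}$ yields $\Delta'(\eta)=O(pB^2\eta\theta^{2p})$.

\emph{Comparison.} At real points whose blocks are within $2pB\eta$ of those of $z_0$, Taylor's theorem bounds each block of $\nabla H-\nabla P$ by $B\theta^{p-1}$. The gradients of $F$ and $G$ are $BK$-Lipschitz. So each half-step, forward or backward, increases the larger block distance $d$ between the two trajectories to at most $(1+\eta BK)d+\eta B\theta^{p-1}$. It follows that $\norm{z_j-z_j'(\eta)}=O(|j|\eta B\theta^{p-1})$ for $|j|\le p$, and hence
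\[
D_H(z_j,z_0)-D_P(z_j'(\eta),z_0)=O(|j|\eta B^2\theta^{p-1}).
\]
Since $|jc_j|\le1$, we obtain $\Delta_0=\Delta'(\eta)+O(pB^2\eta\theta^{p-1})$, as required.
\end{proof}

\subsection{Energy growth in the planar system}
This subsection proves Lemma~\ref{lem:growth}. All implied constants are absolute, and $M$ is large. The moment bounds give
\begin{equation}\label{eq:tails}
f(-t),\ 1-f(t),\ g(-t),\ 1-g(t)\le M/t\quad(t>0),
\end{equation}
and each of these four tails has integral at most $M$ over $t>0$. They also give $V(a,b)=\frac12|a|+b_+-\delta b+O(M)$, where $b_+=\max\{b,0\}$.

\paragraph{Step 1: the energy identity.}
The error of the trapezoidal rule on one interval is
\[
C_f(a,a')=\int_a^{a'}f-\frac{f(a)+f(a')}2(a'-a)=\int_a^{a'}\Bigl(\frac{a+a'}2-t\Bigr)f'(t)\,dt .
\]
It is antisymmetric, it is $O(M)$-Lipschitz on $\{|a-a'|\le2\}$, and it satisfies
\begin{equation}\label{eq:C}
|C_f(a,a')|\le\tfrac12|a'-a|\,|f(a')-f(a)|,\qquad\sum_{i\in\mathbb Z}C_f\bigl(\theta+i\ell,\theta+(i+1)\ell\bigr)=\ell\kappa_{f'}(\ell,\theta).
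\end{equation}
The same holds for $g$. Let $\tilde V_k=V(a_k,b_k)-\frac12(f(a_k)-\frac12)(g(b_k)-\delta)$. Since $U'=f-\frac12$ and $W'=g$, substituting~\eqref{eq:planar} gives the identity of \citet[Lemma~4.2]{wibisono}:
\begin{equation}\label{eq:step}
\tilde V_{k+1}-\tilde V_k=C_f(a_k,a_{k+1})+C_g(b_k,b_{k+1}).
\end{equation}
We extend $a$, $b$ and $\tilde V$ to real times by linear interpolation.

\paragraph{Step 2: the shape of a cycle.}
Let $M^{10}\le E\le M^{27}$, and suppose that $a$ vanishes at a time when $\tilde V=E+O(1)$. Until the next zero of $a$, the sequence $b_k$ is monotone, because $f(0)=\frac12$. The increments of $a_k$ are then monotone too, so $a_k$ changes direction at most once. Thus $f(a_k)$ and $g(b_k)$ have total variation $O(1)$. By~\eqref{eq:C} and~\eqref{eq:step}, $\tilde V=E+O(1)$ throughout, and therefore
\begin{equation}\label{eq:level}
\tfrac12|a_k|+(b_k)_+-\delta b_k=E+O(M).
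\end{equation}
By~\eqref{eq:tails}, \eqref{eq:level} and $\delta\le M/E$, every step is of one of three kinds.
\begin{itemize}
\item \emph{Fast:} $|a_k|\le E$ and $b_k\ge E/3$. Then $a_{k+1}-a_k=-1+O(M/E)$.
\item \emph{Slow:} $|a_k|\le E$ and $b_k\le-E/(3\delta)$. Then $g(b_k)\le3\delta M/E$ and $a_{k+1}-a_k\in[\delta/2,\delta]$.
\item \emph{Outer:} $|a_k|>E$. Then $b_{k+1}-b_k=\frac12\operatorname{sign}(a_k)+O(M/E)$.
\end{itemize}
A run of outer steps must end, since~\eqref{eq:level} bounds $b$. It ends with $a$ moving toward zero. If $a>0$, this requires $g(b)>\delta$, so fast steps follow. If $a<0$, it requires $g(b)<\delta$, so slow steps follow. Hence $a$ crosses zero alternately upward (slowly) and downward (fast).

We start at $(0,b_0)$ with $b_0<0$. Denote the upward zeros by $\sigma_j$ and the downward zeros by $\tau_j$, so that $0=\sigma_0<\tau_0<\sigma_1<\tau_1<\cdots$. Put $E_j=\tilde V_{\sigma_j}$. As long as the energies stay in the stated range, $a$ is strictly monotone near each zero, so $\sigma_j$, $\tau_j$ and $E_j$ are continuous in $b_0$. In Steps 3 and 4 we take $E=E_j\in[M^{10},M^{27}]$.

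\paragraph{Step 3: the energy gained in a cycle.}
We claim that
\begin{equation}\label{eq:kick}
\bigl|E_{j+1}-E_j+\kappa_{f'}(1,\tau_j)\bigr|\le\tfrac12\disc(g',\tfrac12)+O(M^{-2}).
\end{equation}
Sum~\eqref{eq:step} from $\sigma_j$ to $\sigma_{j+1}$, and put $L=M^3$. For $|k-\tau_j|\le L+1$ the steps are fast, so $a_k=\tau_j-k+O(LM/E)$. Replacing $a_k$ by $\tau_j-k$ in the terms $C_f$ with $|k-\tau_j|\le L$ costs $O(L^2M^2/E)=O(M^{-2})$. Every other step is slow or has $|a_k|\ge L/2$. By~\eqref{eq:tails} and~\eqref{eq:C}, the terms $C_f$ of these steps have total absolute value $O(\delta+M/L)=O(M^{-2})$. Completing the lattice sum to all of $\mathbb Z$ also costs $O(M/L)$. The lattice is traversed downward, so the terms $C_f$ add up to $-\kappa_{f'}(1,\tau_j)+O(M^{-2})$.

The variable $b$ passes through $[-L,L]$ once upward and once downward. By~\eqref{eq:level} these are outer steps, of length $\frac12+O(M/E)$. The same argument shows that the terms $C_g$ add up to $\frac12\kappa_{g'}(\frac12,\theta)-\frac12\kappa_{g'}(\frac12,\theta')+O(M^{-2})$ for some $\theta,\theta'$. The partial steps at $\sigma_j$ and $\sigma_{j+1}$ are among the terms bounded in absolute value. This proves~\eqref{eq:kick}.

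\paragraph{Step 4: the duration of a cycle.}
We claim that there are nondecreasing functions $\omega_\pm=O(M)$, independent of the trajectory, such that
\begin{equation}\label{eq:twist}
\delta(\sigma_j-\tau_{j-1})=2E+\omega_-(E)+O(M^{-2}),\qquad\delta(\tau_j-\sigma_j)=2E+\omega_+(E)+O(M^{-2}).
\end{equation}
The first formula is for $j\ge1$ and the second for $j\ge0$. Let $b^*=b_{\sigma_j}$. Summing the update of $b$ over the integers $k\in[\tau_{j-1},\sigma_j]$, and using $b_{\tau_{j-1}}=O(E)$, gives
\begin{equation}\label{eq:duration}
\sigma_j-\tau_{j-1}=-2b^*+2\sum\nolimits_kf(a_k)+O(E).
\end{equation}
At time $\sigma_j$ the steps are slow, so $E=U(0)+W(b^*)-\delta b^*+O(\delta)$. In particular $b^*=-E/\delta+O(M/\delta)$. Since $g=O(\delta M/E)$ between $b^*$ and $-E/\delta$, we get
\begin{equation}\label{eq:bstar}
-\delta b^*=E-U(0)-W(-E/\delta)+O(M^2/E).
\end{equation}

Next we evaluate the sum in~\eqref{eq:duration}. Let $k_1$ be its first index with $b_{k_1}\le0$. Only $O(E)$ indices precede $k_1$, and $a_{k_1}=-2E+O(M)$ by~\eqref{eq:level}. From $k_1$ on, the steps are outer or slow. By the update of $a$,
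\[
\delta\sum_{k\ge k_1}f(a_k)=\sum_{k\ge k_1}f(a_k)(a_{k+1}-a_k)+\sum_{k\ge k_1}f(a_k)g(b_k).
\]
The first sum on the right is a Riemann sum. Its error is $O(M/E)$, because $f$ varies by $O(M/E)$ over the outer steps and the slow steps have length at most $\delta$. So it equals $\int_{-2E}^0f+O(M^2/E)$. In the second sum, the outer steps have $f(a_k)\le M/E$ and $\sum g(b_k)=O(M)$, since $b\le0$ moves at speed at least $\frac14$. The slow steps have $g(b_k)\le3\delta M/E$ and $\sum f(a_k)=O(M/\delta)$. So the second sum is $O(M^2/E)$.

Both $M^2/E$ and $\delta E$ are $O(M^{-2})$. Together with~\eqref{eq:duration} and~\eqref{eq:bstar}, this proves the first formula in~\eqref{eq:twist} with
\[
\omega_-(E)=-2U(0)-2W(-E/\delta)+2\int_{-2E}^0f .
\]
On $[\sigma_j,\tau_j]$ we repeat the computation with $1-f$ in place of $f$, summing up to the last index with $b_k\le0$. This gives the second formula, with $\int_0^{2E}(1-f)$ in place of $\int_{-2E}^0f$.

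\paragraph{Step 5: choosing the initial point.}
We use the elementary fact that a continuous function on a compact interval whose image contains a compact interval $J$ maps some compact subinterval exactly onto $J$. Put $\epsilon=1/(10M)$. Call a compact interval $I$ of values of $b_0$ \emph{$j$-good} if
\begin{itemize}
\item on $I$ we have $E_0\in[M^{10},M^{10}+\epsilon]$ and $E_{i+1}\ge E_i+\epsilon$ for all $i<j$;
\item $E_j$ varies by at most $\epsilon$ on $I$, and $\tau_j(I)$ is an interval of length one.
\end{itemize}
We show that a $j$-good interval exists for every $j\le j^*:=\lceil M^{26}\rceil$. The energy changes by $O(1)$ per cycle, so it stays below $M^{27}$ in this range.

Some interval of negative values $b_0$ is mapped by $E_0=V(0,b_0)$ onto $[M^{10},M^{10}+\epsilon]$. By~\eqref{eq:twist}, $\tau_0$ varies on it by at least $(2\epsilon-O(M^{-2}))/\delta>1$. So it has a $0$-good subinterval.

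Let $I$ be $j$-good. Then $\tau_j$ takes every value modulo one on $I$. Choose $b^+,b^-\in I$ at which $-\kappa_{f'}(1,\tau_j)$ attains its maximum and its minimum. By~\eqref{eq:kick} and the two hypotheses of the lemma,
\begin{align*}
E_{j+1}(b^+)-E_j(b^+)&\ge\tfrac12\disc(f',1)-\tfrac12\disc(g',\tfrac12)-O(M^{-2})\ge4\epsilon,\\
E_{j+1}(b^+)-E_{j+1}(b^-)&\ge\disc(f',1)-\disc(g',\tfrac12)-\epsilon-O(M^{-2})\ge8\epsilon .
\end{align*}
Hence $E_{j+1}$ maps a subinterval $I'\subset I$ onto $[E_{j+1}(b^+)-\epsilon,E_{j+1}(b^+)]$, and $E_{j+1}\ge E_j+2\epsilon$ on $I'$. By~\eqref{eq:twist}, $\tau_{j+1}$ varies on $I'$ by at least $(4\epsilon-O(M^{-2}))/\delta-1>1$. So $I'$ has a $(j+1)$-good subinterval.

Take a trajectory from a $j^*$-good interval. It satisfies $E_j\ge j\epsilon$ and, by~\eqref{eq:twist}, $3E_j\le\delta(\tau_j-\tau_{j-1})\le5E_j$. Thus $\tau_{j^*}-\tau_0\ge\epsilon M^{52}/\delta>T+1$. Let $k_0=\lceil\tau_0\rceil$, and choose $j$ with $\tau_{j-1}<k_0+T\le\tau_j$. Then
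\[
M^{100}=T\le\tau_j-\tau_0\le5jE_j/\delta\le5E_j^2/(\epsilon\delta),
\]
so $E_j^2\ge M^{49}/50$. At time $k_0$ we have $|a|\le1$, $b=M^{10}+O(M)$ and $V=M^{10}+O(1)$. At time $k_0+T$ we have $V=E_j+O(1)\ge2M^{24}$. The trajectory restarted at $k_0$ proves Lemma~\ref{lem:growth}.\qed

\subsection{From small regret to Fourier decay}\label{app:fourier}
Suppose that $\RR$ has one of the three rates in Theorem~\ref{thm:main}. Choose a nondecreasing, unbounded function $r(T)>\max\{\RR(T),1\}$ with the same rate, and stepsizes $\eta_T\le1$ for which the supremum in~\eqref{eq:R} is at most $r(T)$. In all three cases $r(T)=T^{o(1)}$, so Lemma~\ref{lem:small} gives
\begin{equation}\label{eq:eta}
\eta_T\ge c/r(T)\qquad\text{for all large }T.
\end{equation}
Call a function of $\xi\to\infty$ \emph{negligible} if it is
\[
\text{(a) }O(e^{-c\xi^{1/\gamma}})\text{ for some }c>0,\qquad\text{(b) }O(\xi^{-k})\text{ for all }k,\qquad\text{(c) }O(e^{-k\xi})\text{ for all }k,
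\]
according to the case. Negligibility is preserved by positive powers, by rescaling $\xi$, and by summing over the arguments $\xi,2\xi,4\xi,\dots$. If $\mathcal T(\xi)=\max\{T:r(T)\le\xi\}$, then $1/\mathcal T$ is negligible.

A \emph{profile} of $F$ is a function $\varphi(t)=\ip\alpha{\nabla F(u+t\alpha)}$ with $u\in\R^n$ and $\norm\alpha=1$. Profiles $\chi(t)=\ip\beta{\nabla G(w+t\beta)}$ of $G$ are defined in the same way. All profiles are nondecreasing, uniformly bounded and uniformly Lipschitz.

\begin{lemma}\label{lem:compare}
There is $c_1>0$ such that the following holds for all large $T$, with $M=T^{1/100}$. Let $\mu=\varphi'\mathbf 1_{[-R,R]}$ and $\nu=\chi'\mathbf 1_{[-R',R']}$ for arbitrary profiles and $R,R'\in[T^{3/2},\infty]$. Suppose that
\[
|\mu|,|\nu|\ge M^{-1/4},\qquad\int|t|\mu,\ \int|t|\nu\le M^{1/4},\qquad M^{-1/4}\le h\le c_1/r(T).
\]
Then $\disc(\mu,h|\nu|)\le\disc(\nu,h|\mu|/2)+1/M$. The same holds with $\mu$ and $\nu$ exchanged.
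\end{lemma}

\begin{proof}
Suppose that the first inequality fails. Let $s^*$ be a median of $\mu$, so that $|s^*|\le2M^{1/2}$, and put
\[
f(a)=\frac1{|\mu|}\int_{-\infty}^{s^*+h|\nu|a}\mu,\qquad g(b)=\frac1{|\nu|}\int_{-\infty}^{h|\mu|b}\nu .
\]
These functions are $O(M^{1/4})$-Lipschitz. Their first absolute moments are at most $M^{1/4}/(h|\mu||\nu|)\le M$, because a median minimizes the mean absolute deviation. Moreover, $\disc(f',1)=\disc(\mu,h|\nu|)$ and $\disc(g',\frac12)=\disc(\nu,h|\mu|/2)$. Replacing $\alpha$ by $-\alpha$ reflects $\mu$, so we may assume that all hypotheses of Lemma~\ref{lem:growth} hold. Let $(a_k,b_k)$ be the resulting trajectory, and set $s_k=s^*+h|\nu|a_k$ and $t_k=h|\mu|b_k$. For $k\le T+1$ these numbers are $O(T)$, so they lie in the two windows. Define
\[
\tilde\alpha=\alpha-\bigl(\varphi(-R)+\tfrac12|\mu|\bigr)e_\X,\qquad\tilde\beta=\beta-\bigl(\chi(-R')+\delta|\nu|\bigr)e_\Y,\qquad A=\frac h{\eta_T}\tilde\beta\tilde\alpha^\top,
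\]
and let $u_k=u+s_k\tilde\alpha$ and $w_k=w+t_k\tilde\beta$. By~\eqref{eq:eta}, $\norm A\le1$ if $c_1$ is small. Shifts along $e_\X$ and $e_\Y$ do not change $\nabla F$ and $\nabla G$. Hence
\[
\ip{\tilde\alpha}{x_k}=|\mu|\bigl(f(a_k)-\tfrac12\bigr),\qquad\ip{\tilde\beta}{y_k}=|\nu|\bigl(g(b_k)-\delta\bigr).
\]
So $(u_k,w_k)$ satisfies~\eqref{eq:alt}, and integrating along the two lines gives
\[
H(z_T)-H(z_0)=h|\mu||\nu|\bigl(V(a_T,b_T)-V(a_0,b_0)\bigr)\ge M^{23}.
\]
Use the comparator $(x_T,y_T)$. Its coupling vanishes at $z_T$, and at $z_0$ it equals
\[
D_H(z_0,z_T)\le\int|t-s_0|\mu(t)\,dt+\int|t-t_0|\nu(t)\,dt=O(M^{10}).
\]
By~\eqref{eq:decomp} and $\eta_T\le1$, the regret against this comparator is at least $M^{23}$. By the choice of $\eta_T$, it is at most $r(T)\cdot O(M^{10})=O(M^{11})$. This is a contradiction.

For the exchanged inequality, apply the same construction with the two players exchanged. It gives a matrix $A'$ and a trajectory $(w_k',u_k')$ in which $w'$ is updated first. Then $(u_k',w_{k+1}')$ satisfies~\eqref{eq:alt} for $A=-A'^\top$. This shift moves both endpoints by $O(1)$, so the same contradiction results.
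\end{proof}

We verify the moment hypothesis with the following observation. Suppose that $t\mapsto F(u+t\alpha)$ is within $\Lambda$ of an affine function on each of $[L,2R]$ and $[-2R,-L]$, where $0\le L<R$. Then
\begin{equation}\label{eq:moment}
\int_{-R}^R|t|\varphi'(t)\,dt\le CL+8\Lambda .
\end{equation}
Indeed, let $q$ be the difference on $[L,2R]$. It is convex with $|q|\le\Lambda$, so $q'(R)\le2\Lambda/R$. Hence $\int_L^R(t-L)q''=(R-L)q'(R)-q(R)+q(L)\le4\Lambda$. The negative side is symmetric.

\begin{lemma}\label{lem:fourier}
There is one negligible function of $|\xi|$ that bounds the Fourier transform of $\varphi'(t)e^{-t^2}$ for every profile $\varphi$ of $F$ or of $G$.
\end{lemma}

\begin{proof}
\emph{Two reference lines.} Fix profiles of $F$ and $G$ through the origin, in directions in which $\X$ and $\Y$ have positive width. Let $\mu_0,\nu_0$ be their derivatives, which have positive mass. Support functions are linear on rays, so~\eqref{eq:moment} with $L=0$ and $R\to\infty$ shows that $\mu_0,\nu_0$ have finite first moments. For all small $h$, Lemma~\ref{lem:compare} therefore applies to $\mu_0,\nu_0$ with $T=\mathcal T(c_1/h)$. We apply its two inequalities alternately, with $h,h/2,h/4,\dots$. Both discrepancies tend to zero with the spacing, so
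\[
\disc(\nu_0,h|\mu_0|)\le\sum\nolimits_{i\ge0}\mathcal T(2^ic_1/h)^{-1/100}.
\]
Thus $\disc(\nu_0,1/\xi)$ is negligible, and likewise $\disc(\mu_0,1/\xi)$.

\emph{An arbitrary line.} By symmetry it suffices to treat a profile $\varphi$ of $F$. All thresholds and constants below are independent of $\varphi$. Let $\X$ have $v$ vertices. The piecewise linear function $t\mapsto S_\X(u+t\alpha)$ has fewer than $v$ breakpoints. For large $\xi$, put
\[
\Theta_i=\mathcal T\bigl(c_1|\nu_0|\xi/(4\pi)\bigr)^{1000^{-i}},\qquad0\le i<v .
\]
The intervals $(\Theta_i^{1/500},\Theta_i^2)$ are disjoint, so one of them contains the absolute value of no breakpoint. For this $i$, let $T=\lfloor\Theta_i\rfloor$, $M=T^{1/100}$, $R=T^{3/2}$ and $\mu=\varphi'\mathbf 1_{[-R,R]}$. Then $1/T\le2/\Theta_{v-1}$ is negligible. By~\eqref{eq:moment} with $L=\Theta_i^{1/500}$, we have $\int|t|\mu\le M^{1/4}$.

Let $\xi'\in[\xi/2,2\xi]$ and $h=2\pi/(|\nu_0|\xi')$. The choice of $\Theta_0$ gives $h\le c_1/r(T)$, and $h\ge M^{-1/4}$ since $1/M$ is negligible. If $|\mu|<M^{-1/4}$, then $|\hat\mu(\xi')|<M^{-1/4}$. Otherwise, Lemma~\ref{lem:compare} and~\eqref{eq:disc} give
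\[
|\hat\mu(\xi')|\le C\bigl(\disc(\nu_0,h|\mu|/2)+1/M\bigr),
\]
where $h|\mu|/2\le C/\xi$. In both cases the bound is negligible.

Finally, the Fourier transform of $\varphi'(t)e^{-t^2}$ at $\xi$ equals
\[
\frac1{2\sqrt\pi}\int\hat\mu(\xi')e^{-(\xi-\xi')^2/4}\,d\xi'+O(e^{-R^2}).
\]
Since $|\hat\mu|\le C$, the frequencies outside $[\xi/2,2\xi]$ contribute $O(e^{-\xi^2/16})$. So the transform is negligible for large $\xi$. It is uniformly bounded for all $\xi$, and negative frequencies follow by conjugation.
\end{proof}

\subsection{Proof of the characterization}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(a) and of sufficiency in Theorem~\ref{thm:main}]
Under the hypotheses of Lemma~\ref{lem:drift}, the decomposition~\eqref{eq:decomp} gives
\begin{equation}\label{eq:upper}
\Reg_T(\tilde x,\tilde y)\le\Gamma_{\tilde x,\tilde y}(z_0)/\eta+CpB^2\bigl(1+T(6pBK\eta)^{p-1}\bigr).
\end{equation}
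For fixed $p$, the choice $\eta=cT^{-1/p}$ proves Theorem~\ref{thm:finite}(a). If every $\D_s$ is finite, this applies to every $p$, so $\RR(T)=T^{o(1)}$.

Suppose that $\D_s\le K_0^s(s!)^\gamma$ with $K_0\ge1$. For $s\le p$ we have $(s!)^\gamma\le(2p^{\gamma-1})^{s-1}(s-1)!$. So Lemma~\ref{lem:drift} applies with $B=K_0$ and $K=2K_0p^{\gamma-1}$. Taking $p=\lceil\log_2T\rceil+2$ and $\eta=1/(12pBK)$ in~\eqref{eq:upper} gives $\RR(T)=O(\log^\gamma T)$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
By Lemma~\ref{lem:fourier} and Fourier inversion, $\varphi'(t)e^{-t^2}$ agrees almost everywhere with a smooth function. Since $\varphi$ is Lipschitz, $\varphi$ is smooth. The $j$-th derivative of $\varphi'(t)e^{-t^2}$ is at most the $j$-th absolute moment of the negligible bound. In the three cases, this moment is at most
\[
\text{(a) }C^{j+1}(j!)^\gamma,\qquad\text{(b) }C_j,\qquad\text{(c) }C_kk^{-j}j!\ \text{ for every }k\ge1 .
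\]
The function $e^{t^2}$ is entire, so Leibniz's rule gives bounds of the same form for $\varphi^{(j+1)}(0)$. These bound $\frac{d^s}{dt^s}F(u+t\alpha)|_{t=0}$ for $s\ge2$, uniformly over $u$ and unit vectors $\alpha$. The first derivative is bounded because $\X$ is compact.

Every mollification of $F$ inherits these directional bounds. The norm of a symmetric multilinear form on Euclidean space is attained on the diagonal \citep{banach}, so the same bounds hold for the full derivative tensors of the mollifications. By the Arzel\`a--Ascoli theorem, $F$ is smooth and satisfies them too. The same applies to $G$. This proves (a) and (b). In case (c), the bounds show that the Taylor series of $F$ and $G$ converge on the whole complex space and represent $F$ and $G$ on the real space.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Restrict the base points of all profiles to a fixed ball. We have $\Lambda_0\le C(1+\norm{z_0})$, so~\eqref{eq:eta} is unchanged. The trajectory in Lemma~\ref{lem:compare} now has $\Lambda_0=O(M^{10})$, so that lemma remains valid. Polytopes were used only to choose the window in Lemma~\ref{lem:fourier}. Instead, take $R=\infty$ and $T=\Theta_0$. The function $F(u+t\alpha)$ is within $\Lambda+C\norm u$ of $S_\X(t\alpha)$, so~\eqref{eq:moment} with $L=0$ bounds the first moments uniformly. The rest of the argument gives the derivative bounds inside the ball.
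\end{proof}

\section{The lower bound for finite smoothness}\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:control}]
Let $Z_k$ be the set of points reachable after $k$ steps, and let $Z_{k+1/2}$ be the set reachable after the next update of $a$. Each half-step applies an area-preserving shear and then thickens the fibers over $[-1,1]$ by $h\rho$ in both directions. So all these sets are compact and connected and contain the origin.

Thickening adds at least $2h\rho$ to the length of a nonempty fiber. Let $\ell_a,\ell_b$ be the lengths of the two coordinate projections of $Z_{k+1/2}$. These projections are intervals containing zero, and the update of $a$ does not change the projection on $b$. Write $|Z|$ for area. Since $\ell_a\ell_b\ge|Z_{k+1/2}|\ge|Z_k|$, Fubini's theorem gives
\[
|Z_{k+1}|\ge|Z_k|+2h\rho\bigl(\min\{1,\ell_b\}+\min\{1,\ell_a\}\bigr)\ge|Z_k|+2h\rho\min\bigl\{1,|Z_k|^{1/2}\bigr\}.
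\]
Also $|Z_1|=4(h\rho)^2$. Put $x=h\rho/2$ and $q(v)=\min\{v,v^2\}$. For $v\ge x$ we have $q(v+x)-q(v)\le4x\min\{1,v\}$. Induction now gives $|Z_N|\ge q(Nx)$. The set $\{|a|+|b|\le R\}$ has area $2R^2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(b)]
Fix an integer $d\ge\max\{p,p/(2\varepsilon)\}$. Let $\Phi$ be an even function on $\R$ such that $\Phi''$ is a positive Schwartz function equal to $1$ on $[-3,3]$. Put $B=\Phi'(\infty)$ and
\[
\X=\Y=\{1\}\times[-B,B]^{3d+3}.
\]
The constant coordinate allows payoffs that are affine in each strategy. Its dual coordinate enters the conjugates linearly and does not affect play, so we omit it. We write the remaining coordinates as $\R\times\mathbb C^d\times\R^{d+2}$ and call the three blocks \emph{main}, \emph{clock} and \emph{label}. Both conjugates will be perturbations of $F_0(u)=\sum_i\Phi(u_i)$, the sum being over real coordinates.

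\emph{Step 1: the intended trajectories.} Consider all pairs $(j,T)$ of integers with $j\ge1$ and $2\le T\le h^{-d}$, where $h=2^{-j}$. Give each pair a label $\lambda\in[0,1]^{d+1}$. Its first coordinate is $1/j$, and its other coordinates form a point of $\{0,h,\dots,1-h\}^d$ that is different for different $T$.

Let $c_0\in(0,1]$ be a constant to be fixed in Step 3. For each pair, use zero controls until time $\lceil T/2\rceil$. Then apply Lemma~\ref{lem:control} for the remaining $\lfloor T/2\rfloor$ steps, with $\phi=\Phi'$ and $\rho=c_0h^{p-1}$. This defines $a_k,b_k,\xi_k,\xi_k'$ for $0\le k\le T$, with unused controls set to zero. The controls vanish for $k<T/2$, and
\begin{equation}\label{eq:reach}
|a_T|+|b_T|\ge c\min\bigl\{h^pT,(h^pT)^{1/2}\bigr\}.
\end{equation}
Define the clocks and the intended dual points by
\begin{gather*}
o_{k,l}=e^{\ii kh^l}-1,\qquad o'_{k,l}=-\ii e^{\ii h^l/2}o_{k,l}\qquad(1\le l\le d),\\
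P_k=\bigl(a_k,\,o_k,\,\tfrac kT(1,\lambda)\bigr),\qquad Q_k=\bigl(b_k,\,o_k',\,\tfrac kT(1,\lambda)\bigr).
\end{gather*}

\emph{Step 2: separation.} We claim that there is $c_*\in(0,\frac14]$, depending only on $d$, with the following property. If $k\ge T/2$, then every other point $P_{k'}$, of this or any other pair, is at distance at least $3c_*h$ from $P_k$. The same holds for the points $Q_k$.

For two times of the same pair, choose $l\le d$ with $h^{1-l}\le|k-k'|\le h^{-l}$. The phases of the $l$-th clock differ by an amount in $[h,1]$, so the distance is at least $h/2$. For different pairs, the labels satisfy $\norm{\lambda-\lambda'}\ge h/2$, because $1/(j(j+1))\ge2^{-j}/2$. For $t\ge\frac12$ and any $t'$, comparing first coordinates gives
\[
t\norm{\lambda-\lambda'}\le\bigl(1+\sqrt{d+1}\bigr)\norm{t(1,\lambda)-t'(1,\lambda')}.
\]
This proves the claim.

\emph{Step 3: the regularizers.} Fix a smooth function $\vartheta$, supported in the open unit ball, whose gradient at zero is the unit vector of the main coordinate. Set
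\[
F(u)=F_0(u)+\sum_{(j,T)}\ \sum_{T/2\le k\le T}\xi_k\,c_*h\,\vartheta\Bigl(\frac{u-P_k}{c_*h}\Bigr),
\]
and define $G$ in the same way from $\xi_k'$ and $Q_k$. By Step 2, the bumps in each sum have disjoint supports, and each contains no intended point except its center. A bump's derivatives of order $s\le p$ are $O(c_0h^{p-s})$, with a constant independent of $c_0$.

There are finitely many bumps for each $j$, and on their supports the second coordinate of the label block lies in $[1/(4j),2/j]$. So the sums are locally finite off the hyperplane on which that coordinate vanishes. Near this hyperplane, their derivatives of order less than $p$ are $O(2^{-j})$, which is $o(1)$ times the distance to it. Hence the sums are $p$ times differentiable everywhere, with vanishing derivatives on the hyperplane. Thus $\D_1,\dots,\D_p$ are finite.

A control is nonzero only where the main coordinate lies in $[-1,1]$. So all nonzero bumps are supported in $[-3,3]^{3d+3}$, where $\nabla^2F_0$ is the identity. Fix $c_0$ so small that their Hessians have norm at most $\frac12$. Then $F$ and $G$ are finite, differentiable and strictly convex, so their conjugates are Legendre \citep[Theorem~26.5]{rockafellar}. They have Lipschitz gradients and differ from the support function of the box by a bounded amount. Both assumptions therefore hold.

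\emph{Step 4: the games.} If $\eta<T^{-1/p}$, or if $T$ is below a fixed constant, Lemma~\ref{lem:small} gives the required bound. Otherwise, let $h=2^{-j}$ be the largest such number with $h\le c_2\min\{\eta,T^{-1/d}\}$, where $c_2\le\frac12$ is a small constant. Then $(j,T)$ is one of our pairs. With $\omega_l=2\sin(h^l/2)$ and the real inner product on $\mathbb C$, define $A$ by
\[
\eta\,y^\top Ax=h\,x_{\rm main}y_{\rm main}+\sum_{l=1}^d\omega_l\bigl\langle x_l+1,\ y_l-\ii e^{\ii h^l/2}\bigr\rangle+\frac1T\bigl\langle(1,\lambda),\ y_{\rm label}-x_{\rm label}\bigr\rangle,
\]
where $x_l,y_l$ are the clock coordinates. We have $\norm A\le C(h+1/T)/\eta\le1$ for small $c_2$ and large $T$. The clocks satisfy
\[
o_{k+1,l}-o_{k,l}=-\omega_l\bigl(o'_{k,l}-\ii e^{\ii h^l/2}\bigr),\qquad o'_{k+1,l}-o'_{k,l}=\omega_l\bigl(o_{k+1,l}+1\bigr).
\]
The main and clock blocks of $\nabla F(P_k)$ are $\Phi'(a_k)+\xi_k$ and $o_k$. Those of $\nabla G(Q_k)$ are $\Phi'(b_k)+\xi_k'$ and $o_k'$. By induction, AltOMD from $z_0=0$ produces $z_k=(P_k,Q_k)$ for all $k\le T$.

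The payoff is a sum over disjoint blocks, and the strategy sets are products. So the duality gap is a sum of nonnegative gaps, one for each block. The main block alone gives
\[
\Reg_T\ge\frac{hB}\eta\Bigl(\Bigl|\sum_{k<T}x_{k+1,\rm main}\Bigr|+\Bigl|\sum_{k<T}y_{k,\rm main}\Bigr|\Bigr)=\frac B\eta\bigl(|b_T|+|a_T|\bigr).
\]
Since $\eta\ge T^{-1/p}$ and $d\ge p$, we have $h^pT\ge c$. Thus~\eqref{eq:reach} yields $\Reg_T\ge c(h^pT)^{1/2}/\eta$. If $\eta\le T^{-1/d}$, this is at least $c(\eta^{p-2}T)^{1/2}\ge cT^{1/p}$. Otherwise it is at least $cT^{1/2-p/(2d)}\ge cT^{1/2-\varepsilon}$.
\end{proof}

\section{Verification of the examples}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
For both kinds of noise, $|F-S_\X|\le\mathbb E\norm Z_\infty$. The partial derivative $\partial_iF(u)$ is the probability that $Z_i\ge\max_{j\ne i}(u_j+Z_j)-u_i$, which is Lipschitz in $u$ because $Z_i$ has a bounded density. So Assumption~\ref{as:reg} holds, as it does for $\frac12\norm x^2$.

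For Gaussian noise and a unit vector $\alpha$, integration by parts gives
\[
D^sF(u)[\alpha,\dots,\alpha]=\mathbb E\bigl[\ip\alpha{\nabla S_\X(u+Z)}\,\mathrm{He}_{s-1}(\ip\alpha Z)\bigr],
\]
where the Hermite polynomial $\mathrm{He}_{s-1}$ has second Gaussian moment $(s-1)!$. By Cauchy--Schwarz and Banach's theorem, $\D_s\le2\sqrt{(s-1)!}$. Theorem~\ref{thm:main}(a) applies with $\gamma=1$.

For lazy gradient descent, $\nabla F$ is the Euclidean projection onto the simplex. It is not differentiable everywhere, so $\D_2=\infty$. For exponential noise, the functions $t\mapsto\partial_1F(t,0,-R,\dots,-R)$ converge as $R\to\infty$ to the distribution function of $Z_2-Z_1$. If $\D_4$ were finite, this limit would be twice continuously differentiable. Its derivative is $\frac12e^{-|t|}$, so $\D_4=\infty$. In both cases Theorem~\ref{thm:main}(b) shows that $\RR(T)$ is not $T^{o(1)}$, which is the claim.
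\end{proof}

\end{document}
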